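\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\cpd}[3]{\llbracket #1,#2,#3\rrbracket}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Short Proofs of Identifiability and Convergence for Multi-Area Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
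\maketitle

\begin{abstract}
This paper gives short proofs of the two guarantees of Liu, Zamzam, and Bernstein for multi-area state estimation by tensor completion. The first guarantee is that unique local decompositions with connected overlaps determine the whole state tensor. We prove it by following a single rank-one term from area to area, so no factor matrices have to be aligned or merged. The second is that the accumulation points of a distributed alternating direction method of multipliers are Karush--Kuhn--Tucker points when the multiplier increments are square summable. We derive it from one inequality, which says that a local sweep does not increase its objective. This replaces five strong convexity estimates, one of which is not valid in general, and removes the assumption of bounded multipliers. Neither proof relies on a cited result.
\end{abstract}

\section{Introduction}
Distribution system state estimation infers the voltages and power injections of a feeder from measurements that cover only a small part of it. When no reliable network model is available, these quantities can be arranged in a tensor and the missing entries filled in with a canonical polyadic decomposition (CPD) \cite{Zamzam}. Liu, Zamzam, and Bernstein \cite{Liu} extended this approach to feeders that are split into areas. Their main result, \cite[Prop.~1]{Liu}, gives conditions under which the local samples identify the full tensor. Their convergence result, \cite[Thm.~1]{Liu}, concerns the Karush--Kuhn--Tucker (KKT) conditions at the accumulation points of an alternating direction method of multipliers (ADMM).

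The usual route to identifiability is to decompose several subtensors, undo their relative permutations and scalings by means of shared rows, and merge the factors. Shared rows serve as anchors for parallel decomposition in \cite{ParCube,Paracomp}. The authors of \cite{Kanatsoulis} obtained completion guarantees from overlaps of two indices in one mode and one index in another. The same rule is used in \cite{Liu}, where columns are matched by the ratios of two shared rows. We take from these works the observation that two generic rows tell the columns apart.

The convergence proof in \cite{Liu} follows \cite[Thm.~2.1]{Xu}, and a similar argument for coupled tensor factorization appears in \cite{Ioannidis}. It applies strong convexity to each block of variables to show that all increments vanish. In the multi-area model one block has no penalty term, and the estimate used for it can fail (Remark~\ref{rem:gap}). We keep the telescoping idea of \cite{Xu} and use three other known devices. As in \cite{LiPong}, we bound the potential only along a convergent subsequence, and we transfer increments between blocks through the multiplier update. As in \cite[Cor.~6.5]{Gao}, we do not need the increments of the first block. That corollary assumes that the remaining increments vanish, which is the point to be proved here.

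The contributions of this paper are: (a) a direct uniqueness proof of \cite[Prop.~1]{Liu}, with no merging procedure, permutation matrices, or Khatri--Rao rank argument, and (b) a proof of \cite[Thm.~1]{Liu} that uses no convexity of the loss, no closed-form updates, and no bound on the multipliers.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the model. Sections~\ref{sec:ident} and~\ref{sec:alg} state the two results, and Section~\ref{sec:concl} concludes. The complete proofs are in the appendices. Statement numbers in citations refer to the arXiv versions.

\section{Tensor Preliminaries}\label{sec:prelim}
Let $\A\in\mathbb{R}^{I\times F}$, $\B\in\mathbb{R}^{J\times F}$, and $\C\in\mathbb{R}^{K\times F}$ have columns $\ba_f$, $\bb_f$, and $\bc_f$. We write
\[
\cpd{\A}{\B}{\C}=\sum_{f=1}^F \ba_f\circ\bb_f\circ\bc_f,
\]
where $\circ$ is the outer product. Such a sum is a CPD when no shorter one gives the same tensor. The entrywise product is denoted by $*$ and the Frobenius norm by $\|\cdot\|_F$. Two vectors are equal \emph{on} a set if their entries with indices in that set agree.

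\section{Problem Formulation}\label{sec:problem}
The state tensor $\cX\in\mathbb{R}^{I\times J\times K}$ is indexed by phase, measurement type, and time. The phases are partitioned into areas $\cI_1,\dots,\cI_N$. Area $n$ has the subtensor $\cX_n=\cX(\cI_n,:,:)$, of which it observes the entries selected by a binary mask $\cW_n$. It communicates with a nonempty set $\cN(n)$ of neighbors in an undirected graph.

Let $x=(\A_n,\B_n,\C_n)_{n=1}^N$ collect the local factors, each with $F$ columns, and let
\[
\ell(x)=\frac12\sum_{n=1}^N\big\|\cW_n*\big(\cX_n-\cpd{\A_n}{\B_n}{\C_n}\big)\big\|_F^2 .
\]
With auxiliary variables $\B_{nm}=\B_{mn}$ and $\C_{nm}=\C_{mn}$, the multi-area model of \cite{Liu} is
\begin{equation}\label{eq:model}
\begin{aligned}
\min\ \ &\ell(x)\\
\text{s.t.}\ \ &\B_n=\B_{nm},\quad \C_n=\C_{nm},\quad m\in\cN(n).
\end{aligned}
\end{equation}

\section{Identifiability Conditions}\label{sec:ident}
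In this section, $\cX=\cpd{\A}{\B}{\C}$ and the samples are exact. The masks are arbitrary.

\subsection{Sampling Notations}
Let $\cP_n\subseteq\cI_n$, $\cM_n\subseteq\{1,\dots,J\}$, and $\cT_n\subseteq\{1,\dots,K\}$ index the rows of $\A$, $\B$, and $\C$ that area $n$ can identify. The local hypothesis of \cite{Liu} is that the samples of area $n$ \emph{admit an essentially unique CPD}, that is, they determine these rows up to column permutation and scaling.

Explicitly, whenever $\sum_{g=1}^F\ba'_g\circ\bb'_g\circ\bc'_g$ reproduces the samples of area $n$, there is a permutation $\pi_n$ such that, for each $g$ and $f=\pi_n(g)$,
\begin{equation}\label{eq:local}
\begin{aligned}
\ba'_g&=\alpha\,\ba_f &&\text{on }\cP_n,\\
\bb'_g&=\beta\,\bb_f &&\text{on }\cM_n,\\
\bc'_g&=\gamma\,\bc_f &&\text{on }\cT_n,
\end{aligned}
\qquad \alpha\beta\gamma=1 .
\end{equation}
The scalars may depend on $n$ and $g$.

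\subsection{Main Result: Identifiability}
The overlap condition is the following.

\begin{definition}[\cite{Liu}]
Areas $n$ and $m$ are \emph{mutually identifiable} if $\cM_n\cap\cM_m$ and $\cT_n\cap\cT_m$ are both nonempty and at least one of them has two or more elements. The graph $\cG$ has the areas as vertices and the mutually identifiable pairs as edges.
\end{definition}

\begin{proposition}\label{prop:ident}
Suppose that, for every $n$, the triple $(\A(\cI_n,:),\B,\C)$ has an absolutely continuous distribution and the samples of area $n$ admit an essentially unique CPD. Suppose also that
\begin{enumerate}
\item $\cP_n=\cI_n$ for all $n$, the sets $\cM_n$ cover $\{1,\dots,J\}$, and the sets $\cT_n$ cover $\{1,\dots,K\}$;
\item $\cG$ is connected.
\end{enumerate}
Then, almost surely, the samples determine $\cX$: every tensor $\cpd{\A'}{\B'}{\C'}$ with $F$ terms that reproduces them equals $\cX$.
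\end{proposition}

The proof is given in Appendix~\ref{app:ident}. It also shows that the factors are unique up to column permutation and scaling. When the communication graph is connected, it follows that every global minimizer of \eqref{eq:model} returns $\cX$.

\begin{remark}
The proof uses only \eqref{eq:local} about $(\A',\B',\C')$. Hence any permutations and scalings that make the locally identified factors agree on their shared rows assemble them into factors of $\cX$. This covers the reconstruction procedure of \cite{Liu}. Randomness is used only to ensure that the entries and the $2\times2$ minors of $\B$ and $\C$ are nonzero.
\end{remark}

\section{Algorithms}\label{sec:alg}
\subsection{ADMM Algorithm}
We restate the iteration of \cite{Liu} in stacked form. Let $\Gam_{nm}$ and $\Lam_{nm}$ be the scaled multipliers of the constraints in \eqref{eq:model}, with penalty parameters $\mu,\lambda>0$. Define three arrays, indexed by the ordered pairs $(n,m)$ of neighbors:
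\begin{gather*}
(Hx)_{nm}=(\B_n,\C_n),\qquad z_{nm}=(\B_{nm},\C_{nm}),\\
u_{nm}=(\Gam_{nm},\Lam_{nm}).
\end{gather*}
All such arrays carry the weighted Euclidean norm given by
\[
\|u\|^2=\sum_{n}\sum_{m\in\cN(n)}\big(\mu\|\Gam_{nm}\|_F^2+\lambda\|\Lam_{nm}\|_F^2\big).
\]
An array $v$ is \emph{symmetric} if $v_{nm}=v_{mn}$ and \emph{antisymmetric} if $v_{nm}=-v_{mn}$. Arrays of these two kinds are orthogonal, because the terms $(n,m)$ and $(m,n)$ of their inner product cancel. Put
\[
\Phi(x;z,u)=\ell(x)+\tfrac12\|Hx-z+u\|^2 .
\]

The algorithm starts from any $x^1$ and from $u^1=0$. At every iteration the auxiliary variables are the averages
\begin{equation}\label{eq:z}
z^k_{nm}=\tfrac12\big((Hx^k)_{nm}+(Hx^k)_{mn}\big).
\end{equation}
The iterate $x^{k+1}$ is obtained from $x^k$ by one \emph{sweep}: $\Phi(\,\cdot\,;z^k,u^k)$ is minimized over $\{\A_n\}$, then over $\{\B_n\}$, and then over $\{\C_n\}$, with the other blocks at their latest values. Each step separates over the areas, and ties may be broken arbitrarily. Finally,
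\begin{equation}\label{eq:u}
u^{k+1}=u^k+Hx^{k+1}-z^{k+1}.
\end{equation}
By \eqref{eq:z}, $z^k$ is symmetric and $Hx^k-z^k$ is antisymmetric. Hence every $u^k$ is antisymmetric, as is also noted in \cite{Liu}.

\subsection{Convergence}
For symmetric $z$ and antisymmetric $u$, the KKT conditions of \eqref{eq:model} are
\begin{equation}\label{eq:kkt}
\nabla_x\Phi(x;z,u)=0,\qquad Hx=z .
\end{equation}
The second equation gives $\B_n=\B_m$ and $\C_n=\C_m$ for neighbors. The first reads
\begin{align*}
\nabla_{\A_n}\ell&=0,\\
\nabla_{\B_n}\ell+\mu\textstyle\sum_{m\in\cN(n)}(\B_n-\B_{nm}+\Gam_{nm})&=0,\\
\nabla_{\C_n}\ell+\lambda\textstyle\sum_{m\in\cN(n)}(\C_n-\C_{nm}+\Lam_{nm})&=0 .
\end{align*}
These are the five conditions that \cite{Liu} lists in vectorized form.

\begin{theorem}\label{thm:conv}
Suppose that
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\|u^{k+1}-u^k\|^2<\infty .
\end{equation}
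Then every accumulation point of $(x^k,z^k,u^k)$ satisfies the KKT conditions \eqref{eq:kkt}.
\end{theorem}

The proof is given in Appendix~\ref{app:conv}. Since $\mu,\lambda>0$, condition \eqref{eq:sum} is the summability hypothesis of \cite[Thm.~1]{Liu}, which assumes in addition that $u^k$ is bounded. Under that extra assumption, passing to a further subsequence supplies multipliers for every accumulation point of $(x^k,z^k)$ alone.

\begin{remark}\label{rem:gap}
The proof in \cite{Liu} uses the estimate that the update of $\A_n$ lowers the augmented Lagrangian by at least $\|\A_n^{k+1}-\A_n^k\|_F^2$. Exact minimization does not give this bound, or any fixed positive multiple of it. For the scalar loss $\frac12(1-abc)^2$ with $bc=\varepsilon>0$, the update from $a=0$ moves by $1/\varepsilon$ and lowers the loss by only $\frac12$. Our proof never estimates $\A_n^{k+1}-\A_n^k$.
\end{remark}

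\section{Concluding Remarks}\label{sec:concl}
This paper reproved both guarantees of \cite{Liu} by elementary arguments. Identifiability holds because a rank-one term cannot change its label or its scaling across an overlap. The KKT property holds because the auxiliary variables are orthogonal to the multipliers, so that plain descent controls their increments. The second argument applies unchanged to any continuously differentiable loss for which the block minimizers exist. As in \cite{Liu}, condition \eqref{eq:sum} is an assumption on the iterates, and it would be useful to derive it from conditions on the data.

\appendices

\section{Proof of Proposition~\ref{prop:ident}}\label{app:ident}
The pair $(\B,\C)$ has a density, and the zero set of a nonzero polynomial is null. So, almost surely, no entry and no $2\times2$ minor of $\B$ or $\C$ vanishes.

Let $\cpd{\A'}{\B'}{\C'}$ reproduce all samples, and fix one column index $g$. In area $n$, relation \eqref{eq:local} holds with an index $f_n=\pi_n(g)$ and scalars $\alpha_n,\beta_n,\gamma_n$ of product one. For an edge $\{n,m\}$ of $\cG$, comparing the two expressions for $\bb'_g$ and for $\bc'_g$ gives
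\begin{align*}
\beta_n\bb_{f_n}&=\beta_m\bb_{f_m}&&\text{on }\cM_n\cap\cM_m,\\
\gamma_n\bc_{f_n}&=\gamma_m\bc_{f_m}&&\text{on }\cT_n\cap\cT_m .
\end{align*}
One of these sets contains two indices, so $f_n\ne f_m$ would make a $2\times2$ minor vanish. Thus $f_n=f_m$. Both sets are nonempty, so canceling a nonzero entry gives $\beta_n=\beta_m$ and $\gamma_n=\gamma_m$, and therefore $\alpha_n=\alpha_m$.

By condition 2), $(f_n,\alpha_n,\beta_n,\gamma_n)$ is the same for all $n$. By condition 1), the three equalities in \eqref{eq:local} then hold on all rows, and
\[
\ba'_g\circ\bb'_g\circ\bc'_g=\ba_{\pi_1(g)}\circ\bb_{\pi_1(g)}\circ\bc_{\pi_1(g)} .
\]
Since $\pi_1$ is a permutation, summing over $g$ gives $\cpd{\A'}{\B'}{\C'}=\cX$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
For $k\ge2$, let $r^k=u^k-u^{k-1}=Hx^k-z^k$. A sweep does not increase its objective, so
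\[
\Phi(x^{k+1};z^k,u^k)\le\Phi(x^k;z^k,u^k).
\]
By \eqref{eq:u}, the array penalized on the left is $(z^{k+1}-z^k)+u^{k+1}$, a symmetric array plus an antisymmetric one. Its squared norm is therefore $\|z^{k+1}-z^k\|^2+\|u^{k+1}\|^2$. The array penalized on the right is $u^k+r^k$. By the parallelogram law, its squared norm is $2\|u^k\|^2+2\|r^k\|^2-\|u^{k-1}\|^2$. With $e_k=2\ell(x^k)+\|u^k\|^2-\|u^{k-1}\|^2$, the inequality becomes
\begin{equation}\label{eq:key}
\|z^{k+1}-z^k\|^2\le e_k-e_{k+1}+2\|r^k\|^2 .
\end{equation}

Let $(x^k,z^k,u^k)\to(x^*,z^*,u^*)$ along a subsequence $k\in\cS$. The limits $z^*$ and $u^*$ are symmetric and antisymmetric, respectively. Since $r^k\to0$, we have $Hx^*=z^*$, and $u^{k-1}\to u^*$ and $e_k\to2\ell(x^*)$ along $\cS$. Summing \eqref{eq:key} over $2\le k<s$ and letting $s\to\infty$ in $\cS$ gives, by \eqref{eq:sum}, $\sum_k\|z^{k+1}-z^k\|^2<\infty$. Hence, along $\cS$,
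\[
z^{k-1}\to z^*,\qquad Hx^{k-1}=z^{k-1}+r^{k-1}\to Hx^* .
\]
Every area has a neighbor, so the last limit says that $\B_n^{k-1}\to\B_n^*$ and $\C_n^{k-1}\to\C_n^*$ for all $n$.

Now consider the sweep that produced $x^k$. The gradients of $\Phi(\,\cdot\,;z^{k-1},u^{k-1})$ with respect to $\{\A_n\}$, $\{\B_n\}$, and $\{\C_n\}$ vanish, respectively, at
\[
(\A_n^k,\B_n^{k-1},\C_n^{k-1})_n,\quad(\A_n^k,\B_n^k,\C_n^{k-1})_n,\quad x^k .
\]
All three points tend to $x^*$ along $\cS$. Since $\nabla_x\Phi$ is continuous in $(x,z,u)$, we obtain $\nabla_x\Phi(x^*;z^*,u^*)=0$. \hfill$\blacksquare$

\end{document}
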